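# A short proof of the minimax rates for density estimation from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Meister's theorem on the minimax rates, in mean integrated squared error, for estimating a symmetric density with zero-free Fourier transform from sums of a fixed number of independent copies. The lower bound uses densities whose convolution powers have a closed form. It covers Sobolev classes of order $\beta\ge 1/2$ and supersmooth classes of any order $\gamma>0$.

*Key words:* aggregated data; Assouad's method; convolution power; minimax lower bound.

*MSC:* 62G07

## 1. Introduction

When measurements are pooled before they are recorded, their density has to be recovered from one of its convolution powers. Linton & Whang (2002) proposed a Fourier estimator for this problem, and Meister (2007) found the optimal convergence rates for symmetric densities.

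Fix an integer $m\ge1$. One observes
$$Y_i=\sum_{j=1}^m X_{ij},\qquad i=1,\dots,n,$$
where the $X_{ij}$ are i.i.d. with unknown density $f$. Each $Y_i$ therefore has the density $f^{*m}$, the $m$-fold convolution of $f$.

The purpose of this note is to simplify the proof of Meister's Theorem 1. Its difficult part is the lower bound, where one has to compare the convolution powers of nearby densities. We choose the densities so that these powers are explicit, and the comparison becomes a pointwise inequality between two cosine polynomials. Section 2 states the theorem and explains the simplification. Section 3 contains the proof.

Several ingredients come from earlier work. The argument for the upper bound is Meister's, and so is the use of cosine-modulated Fejér densities with coefficients in $\{0,1\}$. Characteristic functions made of disjoint translates are classical (Feller (1971), Section XV.2a), and Meister uses them in his example of non-identifiability. The hypercube method is due to Assouad (1983); see also Tsybakov (2009). We prove the version we need by the familiar Cauchy–Schwarz argument for the Hellinger affinity, much as Johannes & Schwarz (2013) do in circular deconvolution. The closest later work known to us is Duval & Kappus (2017). Their lower bound also starts from a modulated band-limited density, but it concerns different classes, defined by two-sided pointwise bounds on the characteristic function.

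## 2. Minimax rates

Write $f^{ft}(t)=\int e^{itx}f(x)\,dx$, and let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$. We consider even densities with
$$f^{ft}(t)\neq0\quad\text{for all }t. \tag{1}$$
Since $f^{ft}$ is real and continuous with $f^{ft}(0)=1$, this means that $f^{ft}>0$. For positive constants $\beta,C,\gamma,C_0,C_1$, the classes $\mathcal F_{\beta C}$ and $\mathcal G_{C_0C_1\gamma}$ consist of those even densities which satisfy (1) and, respectively,
$$\int|f^{ft}(t)|^2(1+t^2)^\beta\,dt\le C,\qquad \int|f^{ft}(t)|^2\exp(C_0|t|^\gamma)\,dt\le C_1 .$$
With $\hat\psi(t)=n^{-1}\sum_{l=1}^n e^{itY_l}$, Meister's estimator with the sinc kernel and bandwidth $h$ is
$$\hat f_h(x)=\frac1{2\pi}\int_{-1/h}^{1/h}e^{-itx}\,|\hat\psi(t)|^{1/m}\,dt .$$

**Theorem 1.** *(a) Let $h=c_n n^{-1/[m(2\beta+1)]}$, with $c_n$ bounded away from $0$ and $\infty$. Then*
$$\sup_{f\in\mathcal F_{\beta C}}E_f\|\hat f_h-f\|^2=O\big(n^{-2\beta/[m(2\beta+1)]}\big).$$
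*Let $h=d(\ln n)^{-1/\gamma}$, with a constant $0<d\le C_0^{1/\gamma}$. Then*
$$\sup_{f\in\mathcal G_{C_0C_1\gamma}}E_f\|\hat f_h-f\|^2=O\big((\ln n)^{1/\gamma}n^{-1/m}\big).$$

*(b) Let $\beta\ge1/2$ and $\gamma>0$. There is a constant $c>0$, depending only on $m$ and the class, such that for every $n\ge1$ and every estimator $\hat f$ based on $Y_1,\dots,Y_n$,*
$$\sup_{f\in\mathcal F_{\beta C}}E_f\|\hat f-f\|^2\ge c\,n^{-2\beta/[m(2\beta+1)]},$$
$$\sup_{f\in\mathcal G_{C_0C_1\gamma}}E_f\|\hat f-f\|^2\ge c\,(\ln n)^{1/\gamma}n^{-1/m}.$$

Meister (2007) states (b) for $\beta>1/2$ and $\gamma\in(0,1)$. The wider range comes from the same argument, and the constants $C,C_0,C_1$ may be arbitrary.

In the original proof, a Cauchy density is built into every hypothesis, with weight $1/2$. This secures (1), but the Cauchy component interacts with the perturbations under convolution. The $\chi^2$-distance is then controlled by bounding the tails of the observation density from below, passing to the Fourier domain, and estimating a difference of $m$-th powers together with its derivative. A result of Fan (1993) completes the argument.

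We leave that component out. If $p^{ft}$ is supported in $[-1/2,1/2]$ and $\theta_j\in\{0,1\}$, then
$$\Big[p(x)\Big(1+2a\sum_j\theta_j\cos jx\Big)\Big]^{*m}=p^{*m}(x)\Big(1+2a^m\sum_j\theta_j\cos jx\Big).$$
So grouping replaces the amplitude $a$ by $a^m$, while the common factor $p^{*m}$ cancels from every likelihood ratio. No tail bounds or derivative estimates are needed. These densities violate (1), but they are limits of members of the class, and this is enough for a lower bound.

For odd $m$, condition (1) may be dropped from the classes. Part (b) then holds a fortiori. Part (a) holds once $|\hat\psi|^{1/m}$ is replaced by the real $m$-th root of $\operatorname{Re}\hat\psi$: in the proof below, use $|x^{1/m}-y^{1/m}|\le2|x-y|^{1/m}$ for real $x,y$.

## 3. Proofs

We treat both classes together. Let $\mathcal H$ be either of them, and write its smoothness condition as
$$\|f\|_W^2:=\int|f^{ft}(t)|^2W(t)\,dt\le L,$$
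where $(W(t),L)$ is $((1+t^2)^\beta,C)$ or $(\exp(C_0|t|^\gamma),C_1)$. In both cases $W\ge1$, and $W$ increases with $|t|$.

**Proof of Theorem 1:** (a) Put $\psi=(f^{ft})^m>0$, so that $E_f|\hat\psi(t)-\psi(t)|^2\le1/n$. The inequality $|x^{1/m}-y^{1/m}|\le|x-y|^{1/m}$ for $x,y\ge0$ and Jensen's inequality give
$$E_f\big||\hat\psi(t)|^{1/m}-f^{ft}(t)\big|^2\le E_f|\hat\psi(t)-\psi(t)|^{2/m}\le n^{-1/m}.$$
By Parseval's identity,
$$2\pi\,E_f\|\hat f_h-f\|^2\le 2h^{-1}n^{-1/m}+L/W(1/h).$$
The last term is at most $Ch^{2\beta}$ for $\mathcal F_{\beta C}$, and at most $C_1/n$ for $\mathcal G_{C_0C_1\gamma}$ with the stated $h$. Inserting the bandwidths gives both rates.

(b) Let $S=\sup_{f\in\mathcal H}E_f\|\hat f-f\|^2$. For $\mathcal F_{\beta C}$ put $T=n^{1/[m(2\beta+1)]}$. For $\mathcal G_{C_0C_1\gamma}$ put $T=\max\{1,\delta(\ln n)^{1/\gamma}\}$, where $\delta>0$ is so small that $C_0(2\delta)^\gamma\le1/(2m)$ and $\delta(\ln n)^{1/\gamma}\le n^{1/(2m)}$ for all $n$. Then $W(2T)$ is at most $W(2)T^{2\beta}$ in the first case and at most $W(2)n^{1/(2m)}$ in the second. Using $\beta\ge1/2$, we have in both cases
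$$1\le T\le n^{1/(2m)},\qquad T\,W(2T)\le W(2)\,n^{1/m}. \tag{2}$$
It suffices to show that $S\ge\text{const.}\cdot Tn^{-1/m}$.

*Step 1: the hypotheses.* For $s>0$, the Fejér density $p_s(x)=(1-\cos sx)/(\pi sx^2)$ has the transform $p_s^{ft}(t)=(1-|t|/s)_+$, and $\int(p_s^{ft})^2=2s/3$. Set
$$b=\min\Big\{\frac12,\frac{L}{2W(2)}\Big\},\qquad p=p_b,\qquad k=\lfloor T\rfloor,\qquad a=\frac14\,n^{-1/(2m)}.$$
For $\theta\in\{0,1\}^k$ define
$$f_\theta(x)=p(x)\Big(1+2a\sum_{j=1}^k\theta_j\cos jx\Big),$$
so that
$$f_\theta^{ft}(t)=p^{ft}(t)+a\sum_{j=1}^k\theta_j\big\{p^{ft}(t-j)+p^{ft}(t+j)\big\}. \tag{3}$$
By (2) we have $2ka\le1/2$, and (3) gives $f_\theta^{ft}(0)=1$. Hence $f_\theta$ is an even density with $f_\theta^{ft}\ge0$.

Since $b\le1/2$, at most one of the translates in (3) is nonzero at any given $t$. Powers of (3) may therefore be taken term by term. Squaring and using (2), we get
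$$\|f_\theta\|_W^2\le b\big\{W(2)+2ka^2W(2T)\big\}<2bW(2)\le L. \tag{4}$$
The $m$-th power has the form (3) again, with $p^{*m}$ and $a^m$ in place of $p$ and $a$. Thus
$$f_\theta^{*m}=p^{*m}\,v_\theta,\qquad v_\theta(x)=1+2a^m\sum_{j=1}^k\theta_j\cos jx\ \ge\ \frac12. \tag{5}$$

*Step 2: condition (1).* Fix an even density $\phi$ with $\phi^{ft}>0$ and $\|\phi\|_W<\infty$. The standard normal density will do for $\mathcal F_{\beta C}$ and for $\gamma<2$. For larger $\gamma$, take a mixture $\sum_{l\ge1}\lambda_lp_l$ with weights $\lambda_l>0$ such that $\sum_l\lambda_l\|p_l\|_W<\infty$.

By (4), the density $f_{\theta,\varepsilon}=(1-\varepsilon)f_\theta+\varepsilon\phi$ lies in $\mathcal H$ for all small $\varepsilon>0$. Moreover $f_{\theta,\varepsilon}^{*m}\ge(1-\varepsilon)^mf_\theta^{*m}$. Writing $E_\theta$ for expectation under $f_\theta$, we obtain
$$S\ge(1-\varepsilon)^{mn}\,E_\theta\|\hat f-f_{\theta,\varepsilon}\|^2 .$$
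Letting $\varepsilon\to0$, Fatou's lemma gives
$$S\ge E_\theta\|\hat f-f_\theta\|^2\qquad\text{for every }\theta. \tag{6}$$

*Step 3: the hypercube.* We may assume that $\hat f\in L_2(\mathbb R)$, since otherwise replacing it by $0$ reduces the loss. Write $f_\theta=p+a\sum_j\theta_je_j$ with $e_j(x)=2p(x)\cos jx$. The functions $p,e_1,\dots,e_k$ are orthogonal because their transforms do not overlap, and $\|e_j\|^2=2b/(3\pi)$. Put
$$\hat\theta_j=\frac{\langle\hat f,e_j\rangle}{a\|e_j\|^2},\qquad r_j(\theta)=E_\theta|\hat\theta_j-\theta_j|^2 .$$
By (6) and Bessel's inequality,
$$S\ge\frac{2ba^2}{3\pi}\sum_{j=1}^kr_j(\theta)\qquad\text{for every }\theta. \tag{7}$$

Let $\theta$ and $\theta'$ differ only in the $j$-th coordinate. By (5), $|\sqrt{v_\theta}-\sqrt{v_{\theta'}}|\le|v_\theta-v_{\theta'}|\le2a^m$. As $p^{*m}$ integrates to one,
$$\rho:=\int\sqrt{f_\theta^{*m}f_{\theta'}^{*m}}=1-\frac12\int p^{*m}\big(\sqrt{v_\theta}-\sqrt{v_{\theta'}}\big)^2\ge1-2a^{2m}\ge1-\frac1{8n}.$$
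Let $g_\theta$ be the joint density of $Y_1,\dots,Y_n$ under $f_\theta$. Multiply $1\le|\hat\theta_j-\theta_j|+|\hat\theta_j-\theta'_j|$ by $\sqrt{g_\theta g_{\theta'}}$, integrate, and apply the Cauchy–Schwarz inequality to each term. This gives
$$\rho^n\le\sqrt{r_j(\theta)}+\sqrt{r_j(\theta')}.$$
Hence $r_j(\theta)+r_j(\theta')\ge\rho^{2n}/2\ge3/8$, by Bernoulli's inequality.

The pairs $\{\theta,\theta'\}$ partition $\{0,1\}^k$, so the mean of $r_j$ over the cube is at least $3/16$. Averaging (7) over $\theta$ and using $k\ge T/2$, we conclude that
$$S\ge\frac{ba^2k}{8\pi}\ge\frac{b}{256\pi}\,Tn^{-1/m}.\qquad\blacksquare$$
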